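# How Many Bits Does a Logit Error Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

How much longer must a compressed file be if the decoder reproduces the encoder's logits only to within $\varepsilon$? Codes that tolerate this mismatch are known, but their least possible overhead has remained open. We show that a state-conditioned certificate for softmax cross-entropy is also an achievable code length. For $n$ tokens from a vocabulary of size $C$, a deterministic zero-error code attains the certified loss of every message within $O(\log(nC))$ bits, using one model evaluation per token. An explicit code attains it within $o(n)$ bits, for fixed $C$, in nearly linear time. A converse for arbitrary codes then identifies the minimax overhead. It is $2\varepsilon(1-1/C)+O(\varepsilon^{3/2})$ nats per token, and it tends to exactly $2\varepsilon$ as $C\to\infty$, for every $\varepsilon$. On a Gaussian perturbation of any model, the first-order cost of a state with probabilities $p$ is $2\varepsilon(1-\sum_y p_y^2)$. By comparison, probability matching pays $\Omega((\varepsilon\log(1/\varepsilon))^{2/3})$ even on a binary source.

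## 1 Introduction

A language model combined with an arithmetic coder is a strong lossless compressor (Delétang et al., 2024). Decoding, however, requires the encoder's probabilities to be reproduced exactly. A change of hardware or summation order can corrupt the rest of the file.

Adler and Tang (2026a) formalized this difficulty as *mismatch-tolerant coding*: decoding must succeed whenever the two parties' logits differ by at most $\varepsilon$. Their PMATIC code and its refinement (Adler and Tang, 2026b) quantize the probabilities and send helper bits so that both parties select the same quantized value. Hu and Tang (2026) instead send a probability range and a string that identifies the token within it. These constructions leave open how much overhead is necessary.

This paper addresses that question: **what is the smallest increase in code length that guarantees decoding under a given logit error, and can an efficient code attain it?**

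Our starting point is the work of Peng et al. (2026) on numerical accuracy in learning. They bound the effect of score errors on cross-entropy using the current probabilities, then invert the bound to obtain a tolerance. They do not consider compression. We find that their lower bound on a class probability is exactly the chance that the class wins a random race under *all* admissible logit errors at once. An encoder can therefore describe race clocks that force the correct token. The parties never have to agree on a probability.

The paper makes three contributions.

1. We turn the loss certificate into a code length (Theorem 3). The efficient version uses a deterministic polarization procedure with a guarantee for every input.
2. We prove converses that allow unlimited computation and model access (Proposition 4 and Theorem 5). They determine the minimax overhead to first order for every vocabulary, and for every $\varepsilon$ in the large-vocabulary limit (Corollary 6).
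3. We invert the code length into a tolerance for each message (Proposition 7), and show that no choice of PMATIC bins reaches the optimal order (Proposition 8).

## 2 Problem Setup and Instantiation

### 2.1 Coding under bounded mismatch

Fix $n,C\ge2$. A *model* $u$ assigns a logit vector $u(c)\in\mathbb R^C$ to each context $c\in[C]^{<n}$. For a message $x\in[C]^n$, put

$$
p_t=\operatorname{softmax}(u(x_{<t})),\qquad P_u(x)=\prod_{t=1}^n p_t(x_t),\qquad L(u,x)=-\ln P_u(x).
$$

The distance $\|u-v\|_\infty$ is the largest logit difference over all contexts and tokens.

A *code* has an encoder $\operatorname{Enc}(u,x)$, with values in a fixed prefix-free set of binary words, and a decoder $\operatorname{Dec}(v,w)$. It is *$\varepsilon$-tolerant* if

$$
\operatorname{Dec}(v,\operatorname{Enc}(u,x))=x\qquad\text{for all }x\text{ and all }\|u-v\|_\infty\le\varepsilon .
$$

It is *single-pass* if each party evaluates its model only at the $n$ contexts $x_{<t}$. A word of $|w|$ bits has length $\operatorname{len}(w)=|w|\ln2$ nats. The *overhead* is $\operatorname{len}(\operatorname{Enc}(u,x))-L(u,x)$.

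### 2.2 The loss certificate along a message

For $y\ne x_t$, define

$$
r_{t,y}=e^{2\varepsilon}\frac{p_t(y)}{p_t(x_t)},\qquad R_t=\sum_{y\ne x_t}r_{t,y},\qquad \ell_t=\frac1{1+R_t}.
$$

The number $\ell_t$ is the lower probability endpoint of Peng et al. (2026, Section 3.2) when every score allowance equals $\varepsilon$. The *certified loss* is $\overline L_\varepsilon(u,x)=-\sum_t\ln\ell_t$. It equals $L(u,x)+B_\varepsilon(u,x)$, where

$$
B_\varepsilon(u,x)=\sum_{t=1}^n\ln\!\big[1+(e^{2\varepsilon}-1)(1-p_t(x_t))\big].\tag{1}
$$

**Proposition 1 (Loss certificate, after Peng et al.).** *The maximum of $L(v,x)$ over $\|u-v\|_\infty\le\varepsilon$ is $\overline L_\varepsilon(u,x)$. It is attained by lowering the logit of $x_t$ by $\varepsilon$, and raising all other logits by $\varepsilon$, at each context $x_{<t}$.*

Indeed, each ratio $e^{v_y-v_{x_t}}$ is at most $r_{t,y}$, and the stated perturbation gives equality in all of them.

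## 3 From Loss Certificates to Code Lengths

### 3.1 A race that realizes the certificate

Given logits $v\in\mathbb R^C$ and clocks $E\in(0,\infty]^C$, call $\arg\min_y E_ye^{-v_y}$ the *winner*. With independent standard exponential clocks, this is the classical Gumbel-max sampler. Define the cone

$$
K_t=\{E:\ E_y>r_{t,y}E_{x_t}\text{ for all }y\ne x_t\}.
$$

**Proposition 2 (Simultaneous winning).** *If $E\in K_t$, then $x_t$ is the unique winner for every logit vector within $\varepsilon$ of $u(x_{<t})$. For independent standard exponential clocks, $\Pr(K_t)=\ell_t$.*

The first claim follows from $e^{v_y-v_{x_t}}\le r_{t,y}$. For the second, conditioning on $E_{x_t}=s$ gives $\int_0^\infty e^{-s}e^{-R_ts}\,ds=\ell_t$.

Thus winning under every admissible error is as likely as winning under the single worst one.

### 3.2 Describing the clocks

The encoder will describe a point of $K_1\times\dots\times K_n$, a set of probability $e^{-\overline L_\varepsilon}$. The decoder first recovers all the clocks without using its model. It then runs the races in order, feeding each winner into the next context. The difficulty is to give a short description when only the encoder knows the cones.

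**Theorem 3 (The certified loss is achievable).** *There are deterministic, single-pass, $\varepsilon$-tolerant codes such that*

$$
\operatorname{len}(\operatorname{Enc}(u,x))\le \overline L_\varepsilon(u,x)+\delta_{n,C}\qquad\text{for every }u\text{ and }x,
$$

*in each of the following forms.*

- *(a) With unrestricted computation, $\delta_{n,C}=O(\log(nC))$.*
- *(b) With an explicit code using $O(nC\log^3(nC))$ operations, $\delta_{n,C}=O(Cn^{10/11}\log^2(nC))$.*
- *(c) With a fixed table of size $\operatorname{poly}(n,C)$ and $\operatorname{poly}(n,C)$ operations, $\delta_{n,C}=O(n^{10/11}\log^2(nC))$.*

*The constants are absolute, and the decoders do not depend on $\varepsilon$.*

Operation counts exclude model evaluations and charge unit cost for real arithmetic, comparisons and elementary functions. Reading the logits already takes $nC$ operations.

Parts (b) and (c) choose one bit of every position's clock description at a time. Appendix C shows how to encode such a layer at a cost close to the resulting gain in log-probability of the cones. These gains telescope to $\overline L_\varepsilon$. Appendix D gives the three constructions.

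## 4 From Code Lengths to State-Conditioned Tolerance

### 4.1 The certificate cannot be uniformly shortened

Fix a decoder model $v$. For each message $x$, form $u^x$ from $v$ by raising the logit of $x_t$ by $\varepsilon$, and lowering the others by $\varepsilon$, at every context $x_{<t}$.

**Proposition 4 (Tightness at every mismatch).** *For every $\varepsilon$-tolerant code, every $v$ and every $a\ge0$,*

$$
P_v\{x:\ \operatorname{len}(\operatorname{Enc}(u^x,x))\le\overline L_\varepsilon(u^x,x)-a\}\le e^{-a}.
$$

*Moreover, no $\varepsilon$-tolerant code has length at most $\overline L_\varepsilon$ on every input and strictly less on some input.*

Here the encoder's model is adapted to the message. We next treat the usual setting, in which the message is drawn from the encoder's model.

### 4.2 The optimal overhead

No positive overhead is forced at one model known in advance, since that model could be built into the decoder. We therefore take an arbitrary base model $m$, fix $\sigma>0$, and set

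$$
U_y(c)=m_y(c)+\sigma\,(G_{c,y}+G_{c,0}),\tag{2}
$$

where all the $G$'s are independent standard Gaussians. Draw $X\sim P_U$, and define

$$
\gamma(p)=1-\sum_yp_y^2,\qquad \bar\gamma=\frac1n\sum_{t=1}^n\mathbb E\,\gamma(p_t).
$$

Let $\mathcal O_n$ be the infimum, over $\varepsilon$-tolerant codes, of the expected overhead per token. The code may depend on $m$ and $\sigma$, and both parties may inspect their entire models.

**Theorem 5 (State-conditioned cost).** *For every $m$, $\sigma>0$ and $\varepsilon>0$,*

$$
2\varepsilon\bar\gamma-\frac{5\varepsilon^2}{2\sigma^2}\ \le\ \mathcal O_n\ \le\ 2\varepsilon\bar\gamma+\frac{\varepsilon^2}{2}+O\!\left(\frac{\log(nC)}n\right).
$$

To first order, a confident prediction is nearly free to protect, while a diffuse one costs nearly $2\varepsilon$. Access to other continuations does not improve the leading term.

For the worst case over models, define

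$$
\mathcal R(C,\varepsilon)=\limsup_{n\to\infty}\ \inf_{\varepsilon\text{-tolerant codes}}\ \sup_u\ \frac1n\,\mathbb E_{X\sim P_u}\big[\operatorname{len}(\operatorname{Enc}(u,X))-L(u,X)\big].
$$

**Corollary 6 (Minimax overhead).** *For every $\sigma>0$,*

$$
2\varepsilon\Big(1-\frac{e^{2\sigma^2}}C\Big)-\frac{5\varepsilon^2}{2\sigma^2}\le\mathcal R(C,\varepsilon)\le\ln\!\Big[1+(e^{2\varepsilon}-1)\Big(1-\frac1C\Big)\Big].
$$

*Consequently, $\mathcal R(C,\varepsilon)=2\varepsilon(1-1/C)+O(\varepsilon^{3/2})$ for $\varepsilon\le1$, uniformly in $C$. For every $\varepsilon>0$,*

$$
\lim_{C\to\infty}\mathcal R(C,\varepsilon)=2\varepsilon .
$$

*The explicit code of Theorem 3(b) meets the upper bound.*

Appendix B proves the results of this section.

### 4.3 Inverting a length budget

Suppose the encoder may spend $\beta>0$ nats beyond $L(u,x)+\delta_{n,C}$. Following the inversion of Peng et al., define

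$$
\varepsilon_\star(u,x;\beta)=\sup\{\varepsilon\ge0:B_\varepsilon(u,x)\le\beta\},\qquad s=\sum_t(1-p_t(x_t)).
$$

**Proposition 7 (Tolerance of a message).** *Each code of Theorem 3 can meet this budget with a word that decodes correctly under every mismatch up to $\varepsilon_\star$. Furthermore,*

$$
\max\Big\{\frac{\beta}{2n},\ \frac12\ln\Big(1+\frac\beta s\Big)\Big\}\le\varepsilon_\star\le\frac{\beta}{2s}.
$$

The encoder can choose the tolerance after seeing the message and need not transmit it.

## 5 Comparison with Probability Matching

For a binary vocabulary, PMATIC divides the log-odds axis into bins whose boundaries are at least $8\varepsilon$ apart (Adler and Tang, 2026b, Section 3). A helper bit reports whether the encoder lies within $2\varepsilon$ of a boundary. The coding distribution $\widehat p$ is given by that boundary if so, and by the bin's representative otherwise.

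If the helper bit has mean $\varrho$, the expected overhead per token in their accounting (Section 4.2), without headers, is

$$
\mathbb E\,\mathrm{KL}(p\,\|\,\widehat p)+H(\operatorname{Bernoulli}(\varrho)).\tag{3}
$$

**Proposition 8 (Separation).** *Take $C=2$, $m=0$ and $\sigma=1$ in (2). As $\varepsilon\to0$, the infimum of (3) over all bins and representatives is $\Omega((\varepsilon\log(1/\varepsilon))^{2/3})$.*

On the same source, Theorem 5 gives optimal overhead $\Theta(\varepsilon)$ for long messages. The ratio between the two is therefore unbounded. Appendix E gives the proof.

## 6 Discussion and Scope

**What is determined.** For long messages, $2\varepsilon/\ln2$ extra bits per token always suffice. No smaller amount suffices for all vocabularies. At $\varepsilon=0.02$, this is less than $0.058$ bits. For a fixed vocabulary, the terms of $\mathcal R$ beyond first order remain undetermined.

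**Unequal allowances.** Theorem 3 uses the mismatch only through the numbers $r_{t,y}$. It therefore extends to allowances $d_{t,y}$ that vary by position and token, after replacing $2\varepsilon$ in $r_{t,y}$ by $d_{t,y}+d_{t,x_t}$. Only the encoder needs these allowances.

**Finite lengths and arithmetic.** The remainders in Theorem 3(b,c) are large at ordinary file sizes, and we claim no practical advantage at those sizes. The encoder must see the whole block before writing. Its real-valued calculations are never repeated by the decoder, which recovers clock indices by bit operations. We do not analyze the encoder's working precision.

## Reproducibility Statement

All results are analytic, and the remaining proofs appear in Appendices B–E. No experiments were run.

## AI Use Statement

This manuscript, including its proofs, was produced by an AI system.

# Supplementary Material

## A Related Work

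**Compression with uncertain priors.** Juba et al. (2011) obtain overhead $2\Delta+O(1)$ when whole-message log-probabilities differ by at most $\Delta$. In our setting this gives $4\varepsilon$ per token, using shared randomness and a search over whole messages. Theorem 3 at least halves this rate and removes both requirements. Haramaty and Sudan (2012) give a deterministic code for general priors that loses a constant factor in the entropy. Braverman and Juba (2018) prove lower bounds for general priors, which need not be close token by token.

**Races and zero-error coding.** Shared exponential clocks are an established way to couple different distributions, in coding (Li and Anantharam, 2021) and in language-model sampling (Daliri et al., 2025). Describing an independent set of a confusability graph that contains the input goes back to Körner (1973); see also Alon and Orlitsky (1996). A clock vector specifies such a set, and Theorem 3(a) is a covering argument of this kind.

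**Polar quantization.** The transform in Appendix C and its Bhattacharyya recursions are due to Arıkan (2009). Polar codes have been used for lossy compression (Korada and Urbanke, 2010) and channel simulation (Sriramu et al., 2024). Square-root potentials appear in the polynomial convergence analysis of Guruswami and Xia (2015). We need a deterministic guarantee for arbitrary distributions known only to the encoder. We obtain it by transmitting an input-dependent matching at each recursive call and using the method of conditional expectations.

## B Proofs of the Converse and Tolerance Bounds

### B.1 Proof of Proposition 4

The words $\operatorname{Enc}(u^x,x)$ decode to distinct messages under $v$, so they are distinct. By Proposition 1, $\overline L_\varepsilon(u^x,x)=L(v,x)$. Kraft's inequality gives

$$
\sum_xe^{-\operatorname{len}(\operatorname{Enc}(u^x,x))}\le1=\sum_xe^{-\overline L_\varepsilon(u^x,x)}.\tag{4}
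$$

On the event in the proposition, $P_v(x)\le e^{-a}e^{-\operatorname{len}(\operatorname{Enc}(u^x,x))}$. Summing proves the first claim.

Every input $(u,x)$ equals $(u^x,x)$ when $v$ is the maximizer in Proposition 1. A code violating the second claim would therefore contradict (4) for some $v$. ∎

### B.2 Proof of Theorem 5

*Upper bound.* Given $U$ and $X_{<t}$, the mean of $1-p_t(X_t)$ is $\gamma(p_t)$. Jensen's inequality, followed by Hoeffding's lemma for a Bernoulli variable, gives

$$
\frac1n\mathbb EB_\varepsilon(U,X)\le\ln[1+(e^{2\varepsilon}-1)\bar\gamma]\le2\varepsilon\bar\gamma+\frac{\varepsilon^2}2.\tag{5}
$$

Now apply Theorem 3(a).

*Lower bound.* Collect the Gaussians of (2) into a vector $G$. Let $d(x)$ have entry $-2\varepsilon/\sigma$ at each index $(x_{<t},x_t)$, entry $\varepsilon/\sigma$ at each index $(x_{<t},0)$, and zero elsewhere. Then $\|d(x)\|_2^2=5n\varepsilon^2/\sigma^2$.

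Put $G'=G+d(X)$, and let $V$ be the model obtained by using $G'$ in (2). Since $\|U-V\|_\infty=\varepsilon$, the message $X$ is a function of $G'$ and $W=\operatorname{Enc}(U,X)$. Hence, in nats,

$$
\mathbb E\operatorname{len}(W)\ge H(W)\ge H(X\mid G'),\qquad \mathbb EL(U,X)=H(X\mid G).
$$

Write $\mathsf h$ for differential entropy. All the densities involved are bounded and have finite second moments, so their entropies are finite. Given $X$, the vector $G'$ is a translate of $G$, and thus $\mathsf h(G'\mid X)=\mathsf h(G\mid X)$. It follows that

$$
\begin{aligned}
H(X\mid G')-H(X\mid G)&=I(X;G)-I(X;G')=\mathsf h(G)-\mathsf h(G')\\
&\ge\tfrac12\big(\mathbb E\|G\|_2^2-\mathbb E\|G'\|_2^2\big)
=-\mathbb E\langle G,d(X)\rangle-\frac{5n\varepsilon^2}{2\sigma^2}.
\end{aligned}
$$

The inequality uses $\mathsf h(G')\le-\mathbb E\ln\varphi(G')$, where $\varphi$ is the standard Gaussian density.

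The event $X_{<t}=c$ is independent of the Gaussians at context $c$. In particular, $\mathbb EG_{X_{<t},0}=0$. For $p=\operatorname{softmax}(U(c))$, Gaussian integration by parts gives

$$
\mathbb E\sum_yG_{c,y}\,p_y=\sigma\,\mathbb E\sum_yp_y(1-p_y)=\sigma\,\mathbb E\gamma(p).
$$

Averaging over $c$ yields $\mathbb EG_{X_{<t},X_t}=\sigma\,\mathbb E\gamma(p_t)$. Therefore $-\mathbb E\langle G,d(X)\rangle=2\varepsilon n\bar\gamma$. ∎

The lower bound also covers codes with shared randomness and error probability at most $P_e$ on each input. After conditioning on the shared randomness, Fano's inequality reduces it by at most $P_e\ln C+(\ln2)/n$ per token.

### B.3 Proof of Corollary 6

The first inequality in (5) also holds for a fixed model, and $\gamma\le1-1/C$. Together with Theorem 3(b), this proves the upper bound.

For the lower bound, take $m=0$ and bound the supremum over models below by the average over (2). At one context, let $\bar G$ be the mean of $G_1,\dots,G_C$. The arithmetic–geometric mean inequality gives $p_y\le C^{-1}e^{\sigma(G_y-\bar G)}$. Since $G_y-\bar G$ is centered Gaussian with variance below one,

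$$
\mathbb E\sum_yp_y^2\le e^{2\sigma^2}/C.
$$

Theorem 5 now gives the lower bound. The two consequences follow by taking $\sigma^2=\sqrt\varepsilon$ and $\sigma^2=(\ln C)/4$, respectively. ∎

### B.4 Proof of Proposition 7

By (1), $B_\varepsilon$ is continuous, strictly increasing and unbounded, with $B_0=0$. Thus $B_{\varepsilon_\star}=\beta$. The encoder can run with parameter $\varepsilon_\star$ because the decoder does not depend on it.

Concavity of the logarithm and $\ln(1+z)\le z$ give

$$
2\varepsilon s\le B_\varepsilon\le\min\{2\varepsilon n,\ (e^{2\varepsilon}-1)s\}.
$$

Evaluating at $\varepsilon_\star$ proves the bounds. ∎

## C A Deterministic Polar Quantizer

In Appendices C and D, $\log$ has base two and lengths are in bits. We write $h(\theta)$ for the entropy, in bits, of a distribution $\theta$ on $\{0,1\}$.

**Lemma 9.** *For each power of two $N\ge2$, there is a map from a prefix-free set of words to $\{0,1\}^N$ with the following property. Given any distributions $\theta_1,\dots,\theta_N$ on $\{0,1\}$, one can find a word $w$ whose image $z$ satisfies $\theta_t(z_t)>0$ for all $t$, and*

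$$
|w|\le\sum_t\log(2\theta_t(z_t))+O(N^{10/11}\log N).
$$

*Finding $w$ and computing its image are deterministic and take $O(N\log^2N)$ operations.*

### C.1 The recursive statement

Define

$$
Z(\theta)=2\sqrt{\theta(0)\theta(1)},\qquad D(\theta)=1-Z(\theta)^2=(\theta(0)-\theta(1))^2.
$$

For a list of $\nu$ distributions, write $Z_t,D_t$ for their values, and put $A=\sum_tZ_t$ and $D=\sum_tD_t$. Since $1\le Z+1-Z^2\le5/4$,

$$
\nu\le A+D\le5\nu/4.\tag{6}
$$

Set $\Lambda=3+\log N$ and $\rho=\sqrt{55}/8<2^{-1/10}$.

We prove the following by induction on $j$. Let $\nu$ be a power of two with $2^j\le\nu\le N$. There is a prefix-free format, depending only on $\nu$ and $j$, such that for any distributions $\theta_t$ and any costs $c_t:\{0,1\}\to\mathbb R$, we can find a word $w$ whose image satisfies $\theta_t(z_t)>0$ for all $t$, and

$$
|w|+\sum_tc_t(z_t)\le\sum_t\big[\mathbb E_{\theta_t}c_t+1-h(\theta_t)\big]+\Lambda\big(\rho^j\sqrt{AD}+3\cdot2^j-2\big).\tag{7}
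$$

To deduce the lemma, take $\nu=N$ and $j=\lceil(10/11)\log N\rceil$. Let $c_t(z)=-\log(2\theta_t(z))$ on the support of $\theta_t$, and zero elsewhere. Every square bracket in (7) then vanishes, and $\sqrt{AD}\le N$.

### C.2 Depth zero

One flag bit selects between two formats.

If $A\le D$, choose $z_t$ to minimize $c_t$ on the support of $\theta_t$, and write $z$ in full. This uses $1+\nu$ bits. Jensen's inequality gives $h(\theta_t)\le\log(1+Z_t)\le2Z_t$. Hence $\sum_th(\theta_t)\le2\sqrt{AD}$, which proves (7).

If $A>D$, write a default bit $b$ and list the positions where $z_t\ne b$. Precede each position by $1$ and end the list with $0$. The length is

$$
3+(1+\log\nu)\,\#\{t:z_t\ne b\}.
$$

Choose $b$ and $z$, within the supports, to minimize length plus cost. For each $b$ this minimization separates over $t$.

To bound the minimum, let $b$ be a fair bit and couple each $z_t\sim\theta_t$ to it with disagreement probability $\sqrt{D_t}/2$. By (6), $A\ge\nu/2$. The expected number of disagreements is therefore at most $\sqrt{\nu D}/2\le\sqrt{AD}$. The expected cost is $\sum_t\mathbb E_{\theta_t}c_t$, and $1-h(\theta_t)\ge0$, so (7) follows.

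### C.3 Choosing a matching

Let $j\ge1$, and identify the positions with $\mathbb F_2^{\log\nu}$. Each nonzero vector $a$ defines a perfect matching with pairs $\{s,s\oplus a\}$. Order the pairs, and the two members of each pair, lexicographically. Put

$$
P=\sum_{\text{pairs }(s,t)}Z_sZ_t,\qquad Q=\sum_{\text{pairs }(s,t)}D_sD_t.
$$

Every pair occurs in exactly one of the $\nu-1$ matchings. The average of $P$ is therefore

$$
\frac{A^2-\sum_tZ_t^2}{2(\nu-1)}\le\frac{A^2}{2\nu}.
$$

Likewise, the average of $Q$ is at most $D^2/(2\nu)$.

If $AD>0$, choose $a$ to minimize $\zeta=P/A+Q/D$. By (6), $\zeta\le5/8$. Cauchy–Schwarz gives

$$
\sqrt{(A-P)Q}+\sqrt{P(D-Q)}\le\sqrt{AD}\sqrt{\zeta(2-\zeta)}\le\rho\sqrt{AD}.\tag{8}
$$

If $AD=0$, the two ends of (8) vanish for every matching, and we take the first.

### C.4 The induction step

For a pair $i=(s,t)$, consider independent bits $\xi_s\sim\theta_s$ and $\xi_t\sim\theta_t$. Let $\theta_i^-$ be the law of $Y=\xi_s\oplus\xi_t$, and let $\theta_i^y$ be the law of $\xi_t$ given $Y=y$. The chain rule and direct calculation give

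$$
h(\theta_i^-)+\mathbb Eh(\theta_i^Y)=h(\theta_s)+h(\theta_t),\qquad
D(\theta_i^-)=D_sD_t,\qquad \mathbb EZ(\theta_i^Y)=Z_sZ_t.\tag{9}
$$

We also have

$$
Z(\theta_i^-)\le Z_s+Z_t-Z_sZ_t,\qquad \mathbb ED(\theta_i^Y)\le D_s+D_t-D_sD_t.\tag{10}
$$

In the first inequality, the squares of the two sides differ by $2Z_sZ_t(1-Z_s)(1-Z_t)\ge0$. The second follows from $\mathbb EZ(\theta_i^Y)^2\ge(Z_sZ_t)^2$.

Choose $\tau>0$ with

$$
\tfrac12\big(\tau P+(D-Q)/\tau\big)\le\sqrt{P(D-Q)}+1.\tag{11}
$$

When $P$ and $D-Q$ are positive, take $\tau=\sqrt{(D-Q)/P}$. Otherwise $\tau=\nu$ or $\tau=1/\nu$ works.

For $y$ in the support of $\theta_i^-$, define

$$
c_i^y(z)=c_s(y\oplus z)+c_t(z),
$$

$$
c_i^-(y)=\mathbb E_{\theta_i^y}c_i^y+1-h(\theta_i^y)+\frac{\Lambda\rho^{j-1}}2\Big(\tau Z(\theta_i^y)+\frac{D(\theta_i^y)}\tau\Big).
$$

Set $c_i^-=0$ off the support. Now make two calls of size $\nu/2$ and depth $j-1$.

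1. Use $(\theta_i^-,c_i^-)$ to obtain a word $w^-$ and bits $y_i$.
2. Use $(\theta_i^{y_i},c_i^{y_i})$ to obtain a word $w^+$ and bits $z_i'$.

The output word is $a$, followed by $w^-$ and $w^+$. Its image is given by $z_t=z_i'$ and $z_s=y_i\oplus z_i'$. Computing this image needs no knowledge of the distributions. The support conditions of the two calls imply $\theta_s(z_s)\theta_t(z_t)>0$.

Write $\kappa=\Lambda(3\cdot2^{j-1}-2)$. Apply (7) to the second call, bounding its square-root term by $\sqrt{A'D'}\le(\tau A'+D'/\tau)/2$. This gives

$$
|w^+|+\sum_tc_t(z_t)\le\sum_ic_i^-(y_i)+\kappa.
$$

For the first call, (7), (9) and (10) give

$$
|w^-|+\sum_ic_i^-(y_i)\le\sum_i\big[\mathbb E_{\theta_i^-}c_i^-+1-h(\theta_i^-)\big]+\Lambda\rho^{j-1}\sqrt{(A-P)Q}+\kappa.
$$

By (9)–(11), the sum on the right is at most

$$
\sum_t\big[\mathbb E_{\theta_t}c_t+1-h(\theta_t)\big]+\Lambda\rho^{j-1}\sqrt{P(D-Q)}+\Lambda.
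$$

Add the inequalities for the two calls, use (8), and include the $\log\nu\le\Lambda$ bits of $a$. Since $2\kappa+2\Lambda=\Lambda(3\cdot2^j-2)$, we obtain (7).

As functions of $a$, the quantities $2P$ and $2Q$ are XOR autocorrelations. The fast Walsh–Hadamard transform computes all their values in $O(\nu\log\nu)$ operations. The other work in a call is linear, so the total is $O(N\log^2N)$. ∎

## D Construction of the Codes

### D.1 Rare tokens and a finite family of cones

Call position $t$ *rare* if $\ell_t<1/(8nC)$. Each code begins by listing the rare positions and their tokens. An entry consists of a bit $1$ followed by $t$ and $x_t$, and a bit $0$ ends the list. Each entry uses at most $\log(8nC)\le-\log\ell_t$ bits.

It remains to describe clocks in $K_t$ at the other positions. Let $L_0$ be the sum of $-\log\ell_t$ over those positions. At each of them, $1+R_t\le8nC$.

For parts (a) and (c), round each $r_{t,y}$ up to a multiple of $1/(nC)$. This increases $R_t$ by at most $1/n$. The resulting cone $K_t'\subseteq K_t$ therefore satisfies

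$$
\Pr(K_t')\ge\frac{\ell_t}{1+1/n}\ge\frac1{16nC}.
$$

At rare positions, let $K_t'$ be the whole space. All sets arising in this way belong to a family $\mathcal F$ that depends only on $n$ and $C$, with $|\mathcal F|\le(8n^2C^2)^C$.

### D.2 Proof of Theorem 3(a)

Draw an infinite sequence of independent $n\times C$ arrays of standard exponentials. Consider a product of $n$ members of $\mathcal F$, with probability $\mu$. The chance that it contains none of the first

$$
\lceil(1+n\ln|\mathcal F|)/\mu\rceil
$$

arrays is at most $e^{-1}|\mathcal F|^{-n}$. By a union bound, some sequence meets every such product within its stated range. Fix that sequence.

The encoder sends the first index $i$ whose array lies in $\prod_tK_t'$. Here $\mu\ge2^{-L_0}/e$, so $\log i\le L_0+O(\log(nC))$. A standard prefix-free encoding of $i$ uses $\log i+O(\log\log(4i))$ bits. Since $L_0\le n\log(8nC)$, the total is $L_0+O(\log(nC))$. Proposition 2 gives correctness. ∎

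### D.3 Proof of Theorem 3(b)

**Discrete clocks.** Put $T=\ln(2n)$ and $\eta=1/(8n^2C)$. Let $M=2^k$ be the least power of two with $M\ge4n/\eta$, so that $k=O(\log(nC))$. The points

$$
a_i=-\ln(1-i/M),\qquad 0\le i\le M,
$$

divide the exponential distribution into $M$ cells $[a_i,a_{i+1})$ of equal probability, with $a_M=\infty$. The decoder interprets cell $i$ as the clock $a_{i+1}$. If $a_i\le T$, then $M-i\ge2/\eta$, and hence

$$
a_{i+1}-a_i\le\frac1{M-i-1}\le\eta.\tag{12}
$$

At a position that is not rare, define

$$
S_t=\{E:\ E_{x_t}\le T,\quad E_y>r_{t,y}(E_{x_t}+\eta)\text{ for all }y\ne x_t\}.
$$

Integration gives

$$
\Pr(S_t)=\ell_te^{-R_t\eta}(1-e^{-T/\ell_t})\ge\ell_te^{-1/n}\Big(1-\frac1{2n}\Big).\tag{13}
$$

Pad the positions to a power of two $N<2n$. At rare and padded positions, let $S_t$ be the whole space.

**Choosing the bits.** Process the coordinates $y=1,\dots,C$ in order. For each, choose the $k$ bits of its cell index, most significant first, at all positions simultaneously. There are $Ck$ layers.

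At any stage, let $W_t$ be the probability of $S_t$ under the following law.

- Each finished coordinate is frozen at an endpoint of its cell: the left endpoint for $x_t$, and the right endpoint otherwise.
- The current coordinate is exponential, conditioned on its chosen bits.
- The later coordinates are independent standard exponentials.

Initially $W_t=\Pr(S_t)>0$. Let $W_t^z$ be the value after the next bit is set to $z$. The cells have equal probability, so $W_t=(W_t^0+W_t^1)/2$.

Apply Lemma 9 with $\theta_t(z)=W_t^z/(2W_t)$. The chosen bits keep every $W_t$ positive, and the layer uses at most

$$
\sum_t\log(W_t^{z_t}/W_t)+O(n^{10/11}\log n)
$$

bits. Freezing a finished coordinate cannot decrease $W_t$, because membership in $S_t$ is preserved by decreasing $E_{x_t}$ or increasing another clock.

The final values of $W_t$ are positive and lie in $\{0,1\}$, so they equal one. Summing over the layers and using (13), the total length is at most

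$$
-\sum_t\log\Pr(S_t)+O(Ckn^{10/11}\log n)\le L_0+O(Cn^{10/11}\log^2(nC)).
$$

**Correctness.** At a position that is not rare, the frozen vector lies in $S_t$. The decoder's clocks agree with it except at $x_t$, where (12) bounds the increase by $\eta$. They therefore lie in $K_t$. By Proposition 2 and induction on $t$, the decoder recovers $x$ while evaluating its model only at the contexts $x_{<t}$.

**Operation count.** Condition on $E_{x_t}=s$. The frozen competitors impose one upper bound on $s$, which we maintain as a running minimum. The later competitors contribute $e^{-R'(s+\eta)}$, where $R'$ is the sum of their $r_{t,y}$.

If the current coordinate $y$ is a competitor, it contributes a function with at most three pieces, each a linear combination of $1$ and $e^{-r_{t,y}s}$. Thus $W_t^z$ is either this product evaluated at a frozen $s$, or its integral against an exponential density conditioned on an interval. Both take $O(1)$ operations. The $Ck$ applications of Lemma 9 dominate, giving $O(nC\log^3(nC))$ operations. ∎

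### D.4 Proof of Theorem 3(c)

Draw a table of $J$ independent exponential clock vectors. Each $K\in\mathcal F$ has probability at least $1/(16nC)$. By the Chernoff bound, the chance that fewer than $(1-1/(2n))J\Pr(K)$ rows lie in $K$ is at most $\exp(-J/(128n^3C))$. For a sufficiently large power of two $J=O(n^3C^2\log(nC))$, some table avoids all these events. Fix it.

The encoder chooses a row index at every position, one bit per layer, padding as in D.3. Let $W_t$ be the fraction of rows with the chosen prefix that lie in $K_t'$. These fractions are computable in polynomial time by inspecting the table.

Apply Lemma 9 as in D.3. After $\log J$ layers, every selected row lies in its cone, so Proposition 2 gives correctness. The length telescopes to at most $L_0+O(n^{10/11}\log n\log J)$. ∎

## E The Cost of Probability Matching

We prove Proposition 8. The log-odds are distributed as $N(0,2)$, so their density is bounded below on $[-2,2]$. Assume $\varepsilon\le1/8$, and let $M$ be the number of bin boundaries in $[-1,1]$. Below, $c$ denotes positive absolute constants.

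The zones that trigger the helper bit have width $4\varepsilon$ and centers at least $8\varepsilon$ apart. Those centered in $[-1,1]$ give $\varrho\ge cM\varepsilon$. All the zones together cover length at most $2+6\varepsilon<3$ of $[-2,2]$, so $\varrho\le1-c$.

When the log-odds lie in $[-1,1]$, the distribution $\widehat p$ takes at most $2M+3$ values. The corresponding probabilities $p(1)$ fill a fixed interval on which their density is bounded below. At least half of this interval is at distance at least $c/(M+1)$ from all those values. Pinsker's inequality gives

$$
\mathbb E\,\mathrm{KL}(p\,\|\,\widehat p)\ge\frac c{(M+1)^2}.
$$

Put $\omega=\varepsilon\ln(1/\varepsilon)$. If $M\le\omega^{-1/3}$, this divergence is at least $c\omega^{2/3}$. Otherwise $c\varepsilon\omega^{-1/3}\le\varrho\le1-c$. For small $\varepsilon$, the entropy of the helper bit is then at least $c\varepsilon\omega^{-1/3}\ln(1/\varepsilon)=c\omega^{2/3}$. In both cases, (3) is $\Omega(\omega^{2/3})$. ∎
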